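# Interior-Point Methods with an Iteration Bound Sublinear in the Dimension for $P_*(\tau)$-Complementarity Problems under a Scaled Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Han proved an $O[n(\tau+2)M\log(\mu^0/\varepsilon)]$ iteration bound for complementarity problems with $P_*(\tau)$ Jacobians, assuming a scaled Lipschitz condition with constant $M\ge1$ and a starting point in a fixed wide neighborhood of the central path. From the same starting point, and under only the infinitesimal form of their condition, we obtain the bound $O[((nM)^{2/3}+(1+\tau)\sqrt n)\log(\mu^0/\varepsilon)]$. An iteration uses one Jacobian, one matrix factorization, a number of back-substitutions and at most one line search. Under the infinitesimal condition, we also prove that the term $(nM)^{2/3}$ is optimal for deterministic methods, up to logarithmic factors, when $C\log n\le M\le\sqrt n$ for an absolute constant $C$.

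**Key Words.** Interior-point algorithms, nonlinear $P_*$-complementarity problems, scaled Lipschitz condition, iteration complexity, lower bounds.

## 1. Introduction

Let $F$ be continuously differentiable on a neighborhood of $R^n_+$. The complementarity problem (CP) asks for a pair $(x,u)$ with
$$u=F(x),\qquad (x,u)\ge0,\qquad x^Tu=0.$$
Zhao and Han (Ref. 1) studied the case in which every Jacobian $F'(x)$ is a $P_*(\tau)$-matrix. They imposed the scaled Lipschitz condition (SLC)
$$\|X(F(x+d)-F(x)-F'(x)d)\|_\infty\le M|d^TF'(x)d|\quad\text{for } x>0,\ \|X^{-1}d\|\le1, \tag{1}$$
where we may take $M\ge1$. Their Theorem 3.1 shows that a long-step method, started in a wide neighborhood of the central path, reduces $x^Tu/n$ from $\mu^0$ to $\varepsilon$ in $O[n(\tau+2)M\log(\mu^0/\varepsilon)]$ iterations. It extends a result of Sun and Zhao (Ref. 2) on monotone problems.

Conditions of this kind originate with Zhu (Ref. 3). Andersen and Ye (Ref. 4) obtained a bound of order $\sqrt n$ for monotone CPs under an SLC in the 1-norm. Nonlinear $P_*$-CPs were treated under other smoothness conditions in Refs. 5–7. These results do not directly give an order $\sqrt n$ under (1), since passing from the infinity norm to the Euclidean norm can already multiply $M$ by $\sqrt n$. Cutting-plane methods for monotone problems (Ref. 8) need no SLC, but their bounds are at least linear in $n$. We know of no published bound under (1) that is sublinear in $n$. For linear $P_*$-CPs the classical order is $(1+\tau)\sqrt n$ (Ref. 9), recently improved to $\min\{(1+\tau)\sqrt n,\ n^{9/8}\sqrt{1+\tau}\}$ by Ma, Végh and Vladu (Ref. 10).

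We assume only the limiting form of (1) as $d\to0$, and prove the bound
$$O\big[\big((nM)^{2/3}+(1+\tau)\sqrt n\big)\log(\mu^0/\varepsilon)\big]$$
for the starting points of Ref. 1 (Theorem 4.1). Thus the exponents of $n$ and $M$ drop from $1$ to $2/3$, and $\tau$ no longer multiplies $M$. Our iterates are strictly feasible, but need not remain in the initial neighborhood.

Section 2 shows that a nonmonotone mapping in our class automatically satisfies an SLC in the 1-norm with constant 2. Under (1) itself, it must be affine. Section 3 contains the main new algorithm, which handles the monotone case. Section 4 treats the nonmonotone case by a standard short-step argument; we do not improve the known bounds for affine mappings. Section 5 proves a lower bound for deterministic methods that matches $(nM)^{2/3}$ up to logarithmic factors when $C\log n\le M\le\sqrt n$. That bound concerns the infinitesimal condition. Optimality under the stronger condition (1) remains open.

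Several ingredients come from earlier work. Our potential is modeled on the self-regular proximities of Ref. 11. The exponent $2/3$ occurs for regularized Newton methods with a Lipschitz Jacobian (Ref. 12) and for the minimization of convex functions with stable Hessians (Ref. 13). We compute the search direction by Peaceman–Rachford splitting (Ref. 14). The lower bound uses the resisting oracles and chain functions of Refs. 15 and 16.

We write $X$ for the diagonal matrix of a vector $x$, $e$ for the vector of ones, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors componentwise. Computations are in real arithmetic.

## 2. Problem Statement

A pair $(u,x)$ is strictly feasible if $u=F(x)$ and $(u,x)>0$. For $\beta\in(0,1)$, the wide neighborhood is
$$\mathcal N_\infty^-(\beta)=\{(u,x)>0:\ u=F(x),\ x_iu_i\ge\beta x^Tu/n\ \text{for all } i\}.$$
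Put $R_x(d)=F(x+d)-F(x)-F'(x)d$.

**Condition 2.1.** For some $\tau\ge0$ and all $x\ge0$, the matrix $F'(x)$ is a $P_*(\tau)$-matrix. That is,
$$d^TF'(x)d\ge-\tau\sum_i\max\{0,\,d_i(F'(x)d)_i\}\quad\text{for all } d.$$

**Condition 2.2** (Infinitesimal SLC). The Jacobian is locally Lipschitz on the open orthant, and for some $M\ge1$,
$$\limsup_{t\to0}\,t^{-2}\|XR_x(td)\|_\infty\le M|d^TF'(x)d|\quad\text{for all } x>0,\ d\in R^n.$$

Inequality (1) implies Condition 2.2. Indeed, it gives $\|R_x(d)\|=O(\|d\|^2)$ locally uniformly in $x$. The Lipschitz property then follows by taking $\|d\|=\|y-x\|$ in the identity
$$(F'(y)-F'(x))d=R_x(y-x+d)-R_x(y-x)-R_y(d).$$

Along a segment $x(t)=x+td$ in the open orthant, Condition 2.2 gives
$$x_i(t)\left|\frac{d^2}{dt^2}F_i(x(t))\right|\le2M|d^TF'(x(t))d|\quad\text{for almost all } t. \tag{2}$$

Let $S(x)$ be the symmetric part of $F'(x)$.

**Proposition 2.1.** Under Conditions 2.1 and 2.2, exactly one of the following holds.

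(i) $S(x)$ is positive semidefinite for all $x>0$.

(ii) $S(x)$ is indefinite for all $x>0$, and
$$\|XR_x(d)\|_1\le2|d^TF'(x)d|\quad\text{for } x>0,\ \|X^{-1}d\|_\infty\le1/2. \tag{3}$$

If (1) holds, then $F$ is affine in case (ii).

**Proof.** By Condition 2.1, $S(x)$ has a nonnegative diagonal, so it is positive semidefinite or indefinite. Suppose that the open set $\mathcal U=\{x>0: S(x)\text{ is indefinite}\}$ is nonempty.

A quadratic form $B$ that vanishes on the zeros of an indefinite form $Q$ is a multiple of $Q$. To see this, let $Q(p)>0>Q(q)$. The polynomial $Q(p+tq)$ has two distinct real roots, which are also roots of $B(p+tq)$. Hence $B(p)/Q(p)=B(q)/Q(q)$, and the ratio is constant.

By Rademacher's theorem, $F$ is twice differentiable almost everywhere. Condition 2.2 and the preceding observation give functions $c_i$ such that, almost everywhere on $\mathcal U$,
$$\partial_j\partial_kF_i=c_iS_{jk},\qquad x_i|c_i|\le2M. \tag{4}$$
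In particular, $\partial_lS_{jk}=(c_jS_{kl}+c_kS_{jl})/2$.

Fix $i$ and put $T_l=\partial_lc_i-c_ic_l/2$. These distributions lie in $H^{-1}_{\rm loc}$, so they may be multiplied by locally Lipschitz functions. Expanding the identity $\partial_l(c_iS_{jk})=\partial_j(c_iS_{lk})$ gives $S_{jk}T_l=S_{lk}T_j$. Multiplying by $S_{jk}$ and summing over $j,k$, we get
$$[\operatorname{tr}(S^2)I-S^2]\,T=0.$$
Since $S$ has at least two nonzero eigenvalues, this matrix has a locally Lipschitz inverse. Thus $T=0$. It follows that $c$ is continuously differentiable, that $\partial_lc_i=c_ic_l/2$, and that (4) holds everywhere on $\mathcal U$.

Fix $x\in\mathcal U$ and put
$$a=-c(x)/2,\quad \ell(y)=1+a^T(y-x),\quad Q(d)=d^TS(x)d,\quad \mathcal W=\{y>0:\ell(y)>0\}.$$
Along a segment $x+td$ in $\mathcal U\cap\mathcal W$, the functions $c$ and $\varphi=d^TSd$ satisfy $\dot c=(c^Td)c/2$ and $\dot\varphi=(c^Td)\varphi$. Hence $c=-2a/\ell$ and $\varphi=Q(d)/\ell^2$. Integrating $\ddot F=c\varphi$ twice yields
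$$R_x(d)=-\frac{Q(d)}{\ell(x+d)}\,a. \tag{5}$$

The mapping defined by (5) has, at $x+d\in\mathcal W$, a Jacobian with quadratic form
$$p\mapsto Q\big(p-d\,a^Tp/\ell(x+d)\big).$$
This form is indefinite, because the substitution has determinant $1/\ell(x+d)$. Formula (5) holds on the open set of points joined to $x$ by a segment in $\mathcal U\cap\mathcal W$. By continuity of $F'$, a segment from $x$ in $\mathcal W$ therefore cannot have a first point outside $\mathcal U$. Hence $\mathcal W\subset\mathcal U$.

By (4), $y_i|a_i|\le M\ell(y)$ on $\mathcal W$. So $\ell$ has no zero in the open orthant, and $\mathcal W$ is the whole open orthant. Positivity of $\ell$ now gives $a\ge0$ and $a^Tx\le1$. Since $x$ was arbitrary, (5) implies (3).

Finally, assume (1). Formula (5) at a base point $y$ reads $R_y(d)=-a\,d^TS(y)d/\ell(y+d)$. Thus $y_ia_i\le M\ell(y+d)$ for a dense set of $d$ with $\|Y^{-1}d\|<1$. Letting $d\to-y_ie_i$ gives $y_ia_i\le M\ell(y-y_ie_i)$. The right side does not depend on $y_i$, so $a_i=0$. Hence $F$ is affine. □

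Both algorithms follow the weighted path through a given strictly feasible pair $(u^0,x^0)$. Put
$$\mu^0=(x^0)^Tu^0/n,\qquad \xi^0=\min_ix_i^0u_i^0,\qquad \omega_i=x^0_iu^0_i/\xi^0\ge1,\qquad \nu=\sum_i\omega_i .$$
Then $\nu\ge n$, and $\nu\le n/\beta$ if $(u^0,x^0)\in\mathcal N_\infty^-(\beta)$. Let $\Omega=\operatorname{diag}(\omega)$ and $\langle p,q\rangle=p^T\Omega q$. The associated norm $\|\cdot\|_\omega$ dominates $\|\cdot\|_\infty$. At a point $x>0$ with target value $\xi>0$, we write
$$v=\Omega^{-1}XF(x)/\xi,\qquad A=\Omega^{-1}XF'(x)X/\xi .$$
At $(x^0,\xi^0)$ we have $v=e$. Throughout, $0<\varepsilon\le\mu^0/2$.

## 3. Long-Step Algorithm and Its Complexity in the Monotone Case

In this section we assume case (i) of Proposition 2.1, so that $\langle h,Ah\rangle\ge0$ for all $h$. Define
$$\psi(t)=\frac{t^2}2+\frac{t^{-4}}4,\qquad \Psi(v)=\sum_i\omega_i\psi(v_i).$$
The function $-\psi'(t)=t^{-5}-t$ is a decreasing bijection from $(0,\infty)$ onto $R$. With the absolute constants $c_0,C_0$ of Lemma 3.1 below, set
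$$\Gamma=\frac{C_0+1}{c_0},\qquad \lambda=\frac{\sqrt{20\Gamma}}{c_0}(\nu M)^{2/3},\qquad \eta=\frac{c_0}{2\sqrt\lambda},\qquad E_0=\frac{\eta}{3M}.$$

**Algorithm 3.1.**

*Step 0.* Set $x:=x^0$ and $\xi:=\xi^0$.

*Step 1.* If $x^TF(x)/n\le\varepsilon$, stop. Otherwise, halve $\xi$ as long as $\Psi(v)\le\Gamma\nu$.

*Step 2.* Compute $h$ such that the vector $z>0$ defined by $\lambda h=-\psi'(z)$ satisfies
$$\|v+Ah-z\|_\infty\le\eta,\qquad \Psi(z)+\lambda\langle h,Ah\rangle\le5\Gamma\nu. \tag{6}$$

*Step 3.* Put $\Delta x=Xh$, $\bar\theta=\min\{1/2,\ 1/(10\|h\|_\infty)\}$ and
$$E(\theta)=\Delta x^T[F(x+\theta\Delta x)-F(x)]/\xi .$$
If $E(\bar\theta)\le E_0$, take $\theta=\bar\theta$. Otherwise, find $\theta\in(0,\bar\theta)$ with $E_0/2\le E(\theta)\le E_0$.

*Step 4.* Set $x:=x+\theta\Delta x$ and go to Step 1.

**Remark 3.1.** Step 2 approximately solves $\lambda h=-\psi'(v+Ah)$. With this choice, the first-order effect on $\Psi$ of the entire change in $F$, including its Taylor remainder, is $-\lambda E(\theta)\le0$. The remainder is charged only through its square. It can therefore be as large as $\lambda^{-1/2}$ in each coordinate, although the progress per coordinate is only of order $\lambda^{-1}$.

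The first lemma makes this precise for a single coordinate.

**Lemma 3.1.** There are absolute constants $c_0\in(0,1/5]$ and $C_0\ge1$ with the following property. Let $\lambda\ge1$, let $v,z>0$ be scalars, and put $h=-\psi'(z)/\lambda$. Suppose that
$$\max\{v,z,z^{-2}\}\le c_0\lambda,\qquad |\sigma|\le c_0/\sqrt\lambda,\qquad 0<\theta\le1/2,\qquad\theta|h|\le1/10 .$$
Then $s=v+\theta(z+\sigma-v)$ is positive, and
$$\psi((1+\theta h)s)\le\psi(v)-\lambda h(s-v)+\frac\theta\lambda\big(C_0-c_0\psi(v)\big)-c_0\theta z^{-4}\min\{1,z^{-5}/\lambda\}. \tag{7}$$

**Proof.** The implied constants below do not depend on $c_0$. We have $|\sigma|\le c_0^{3/2}z\le z/2$, so $v/2\le s\le v+z$. Let
$$D=\psi(v)-\psi(z)-\psi'(z)(v-z)=\tfrac12(v-z)^2+\big(\tfrac14v^{-4}+vz^{-5}-\tfrac54z^{-4}\big)\ge0 .$$
Convexity gives $\psi(s)\le(1-\theta)\psi(v)+\theta\psi(z+\sigma)$. Expanding the last term at $z$, and using $\psi''(z/2)=1+320z^{-6}$, we obtain
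$$\psi(s)\le\psi(v)-\lambda h(s-v)-\theta D+160c_0^2(\theta/\lambda)(1+z^{-6}). \tag{8}$$

For $|a|\le1/10$,
$$(1+a)^2\le1+\max\{3a,a\},\qquad (1+a)^{-4}\le1+\max\{-3a,-6a\}.$$
Taking $a=\theta(z^{-5}-z)/\lambda$ gives
$$\psi((1+\theta h)s)\le\psi(s)+(\theta/\lambda)(P-N), \tag{9}$$
where
$$P=\tfrac32(s^2z^{-5}+zs^{-4}),\qquad N=\tfrac12s^2z+\tfrac34s^{-4}z^{-5}.$$
By (8) and (9), it remains to prove
$$P+160c_0^2(1+z^{-6})+c_0\psi(v)+c_0\min\{\lambda z^{-4},z^{-9}\}\le C_0+N+\lambda D. \tag{10}$$

Suppose first that $1/2\le v/z\le2$. Then $z/4\le s\le3z$, so $z^3+z^{-9}=O(N)$ and $P=O(z^{-3})$. Hence $P\le C_0+N/2$ for an absolute constant $C_0$. The other three terms on the left of (10) are $O(c_0(z^3+z^{-9}))$, and their sum is at most $N/2$ when $c_0$ is small.

Suppose next that $v/z\notin[1/2,2]$. Both summands of $D$ are homogeneous in $(v,z)$ and vanish only at $v=z$. Considering also the limits $v/z\to0$ and $v/z\to\infty$, we see that
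$$v^2+z^2+v^{-4}+z^{-4}+vz^{-5}=O(D).$$
Consequently $P=O((v+z)D)=O(c_0\lambda D)$. Moreover, $1+z^{-6}=O(\lambda D)$, $\psi(v)=O(D)$ and $z^{-4}=O(D)$. The left side of (10) is thus $O(c_0\lambda D)$, which is at most $\lambda D$ when $c_0$ is small. □

The next two lemmas bound the cost of Steps 2 and 3. Neither bound involves $\|F'\|$.

**Lemma 3.2.** If $\Psi(v)\le4\Gamma\nu$, Step 2 can be performed with one matrix factorization and $O(\nu^{3/4}\log(2\nu M))$ sweeps. A sweep consists of one back-substitution and $n$ monotone equations in one unknown.

**Proof.** Put $t_0=(20\Gamma\nu)^{-1/4}$. Let $\bar\psi$ equal $\psi$ on $[t_0,\infty)$, and extend it to the left by its second-order Taylor polynomial at $t_0$. Then
$$1\le\bar\psi''\le b:=\psi''(t_0)=O(\nu^{3/2}),$$
and $\bar\psi(t)>5\Gamma\nu$ for $t\le t_0$. Note that $v_i>t_0$ for all $i$.

Let $\zeta$ be the inverse function of $-\bar\psi'$, and put
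$$T(w)=v-\zeta(w),\qquad r(w)=Aw/\lambda+T(w),\qquad\gamma=b^{-1/2}.$$
The components of $T$ have slopes in $[\gamma^2,1]$. Starting from $p=0$, repeat the following sweep, which determines $w$, $w'$ and $p^+$ in turn:
$$(\gamma I+A/\lambda)w=p,\qquad \gamma w'+T(w')=2\gamma w-p,\qquad p^+=p+2\gamma(w'-w).$$
The map $p\mapsto q=2\gamma w-p$ is nonexpansive in $\|\cdot\|_\omega$, because $\langle h,Ah\rangle\ge0$ for all $h$. The map $q\mapsto p^+=2\gamma w'-q$ acts componentwise, with slopes of modulus at most $(1-\gamma)/(1+\gamma)$. Hence $\|p^+-p\|_\omega$ contracts by this factor in each sweep.

We have $r(w)=\gamma(w-w')+T(w)-T(w')$, and therefore
$$\gamma\|w-w'\|_\omega\le\|r(w)\|_\omega\le2\|w-w'\|_\omega .$$
After $j$ sweeps, it follows that
$$\|r(w)\|_\omega\le\frac2\gamma\Big(\frac{1-\gamma}{1+\gamma}\Big)^j\|r(0)\|_\omega,\qquad \|r(0)\|_\omega=\|v-e\|_\omega=O(\sqrt\nu).$$
Strong monotonicity of $r$ also gives $\|w\|_\omega\le b\|r(w)-r(0)\|_\omega$. The stated number of sweeps thus ensures $\|r(w)\|_\omega\le\eta$ and $\langle w,r(w)\rangle\le\Gamma\nu$.

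Put $h=w/\lambda$ and $z=\zeta(w)$, so that $r(w)=v+Ah-z$. By convexity,
$$\sum_i\omega_i\bar\psi(z_i)\le\Psi(v)-\langle w,z-v\rangle\le5\Gamma\nu-\lambda\langle h,Ah\rangle .$$
In particular, every $z_i$ exceeds $t_0$. We may therefore replace $\bar\psi$ by $\psi$, and (6) follows. □

**Lemma 3.3.** Step 3 can be performed by bisection with $O(\log(2\nu M))$ evaluations of $F$.

**Proof.** The function $E$ is continuous and nondecreasing, and $E(0)=0$. On $[0,\bar\theta]$ we have $x+\theta\Delta x\ge0.9x$, so (2) gives $|E''|\le3M\|h\|_1E'$ almost everywhere. By (6), $E'(0)=\langle h,Ah\rangle\le5\Gamma\nu/\lambda$. Since $\bar\theta\|h\|_1\le n/10$, integration yields
$$\bar\theta E'(\theta)\le5\Gamma\nu/\lambda+MnE(\theta).$$
If $E(\bar\theta)>E_0$, the acceptable values of $\theta$ therefore form an interval of length at least
$$\frac{\bar\theta E_0}{2(5\Gamma\nu/\lambda+MnE_0)}\ge\bar\theta\,(2\nu M)^{-O(1)}.$$
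Bisection finds a point of this interval in the stated number of steps. □

**Lemma 3.4.** If $\Gamma\nu<\Psi(v)\le4\Gamma\nu$, then Steps 2–4 produce a strictly feasible point and decrease $\Psi$ by at least $c_0\nu/(50\lambda)$.

**Proof.** Put
$$s=\Omega^{-1}XF(x+\theta\Delta x)/\xi=v+\theta(Ah+\rho),$$
which defines $\rho$. Taylor's formula, (2) and $\omega_i\ge1$ give
$$\theta|\rho_i|\le\frac{2M}{0.9}\int_0^\theta(\theta-t)E'(t)\,dt\le3M\theta E(\theta)\le\theta\eta .$$
By (6), $s=v+\theta(z+\sigma-v)$ with $\|\sigma\|_\infty\le2\eta=c_0/\sqrt\lambda$. Since $\psi(v_i)$ and $\psi(z_i)$ are at most $5\Gamma\nu$,
$$\max\{v_i,z_i,z_i^{-2}\}\le\sqrt{20\Gamma\nu}\le c_0\lambda .$$
Lemma 3.1 thus applies to every coordinate. The new scaled products are $v_i^+=(1+\theta h_i)s_i>0$, which proves strict feasibility.

Multiply (7) by $\omega_i$ and sum. Using $\langle h,s-v\rangle=E(\theta)$ and $C_0\nu-c_0\Psi(v)\le-\nu$, we get
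$$\Psi(v)-\Psi(v^+)\ge\lambda E(\theta)+\frac{\theta\nu}\lambda+c_0\theta\sum_iz_i^{-4}\min\{1,z_i^{-5}/\lambda\}. \tag{11}$$
All three terms are nonnegative. Recall that $\lambda^{3/2}\ge\nu M$, and consider the three possible outcomes of Step 3.

If $E(\theta)\ge E_0/2$, the first term is at least $c_0\sqrt\lambda/(12M)\ge c_0\nu/(12\lambda)$.

If $\theta=1/2$, the second term equals $\nu/(2\lambda)$.

Otherwise, $\theta=1/(10|h_i|)<1/2$ for some $i$. Since $h_i\ge-z_i/\lambda\ge-1/5$, we must have $z_i^{-5}/\lambda\ge h_i>1/5$. The third term is then at least
$$c_0\theta z_i^{-4}/5\ge c_0\lambda z_i/50\ge c_0\sqrt\lambda/50\ge c_0\nu/(50\lambda).\qquad\square$$

**Theorem 3.1.** Let $F$ be monotone on $R^n_+$ and satisfy Condition 2.2. Algorithm 3.1 generates strictly feasible points and stops after $O[(\nu M)^{2/3}\log(\mu^0/\varepsilon)]$ iterations.

**Proof.** Initially $\Psi=3\nu/4$. Since $\psi(2t)\le4\psi(t)$, each halving of $\xi$ leaves $\Psi\le4\Gamma\nu$. By Lemma 3.4 this bound holds throughout, and $O(\lambda)$ iterations are performed with any one value of $\xi$.

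By the Cauchy–Schwarz inequality,
$$x^TF(x)=\xi\langle e,v\rangle\le\xi\sqrt{2\nu\Psi(v)}\le\sqrt{8\Gamma}\,\xi\nu .$$
Since $\xi^0\nu=n\mu^0$, at most $\log_2(\sqrt{8\Gamma}\,\mu^0/\varepsilon)$ halvings occur. □

**Remark 3.2.** The scalar equations in Lemma 3.2 need only be solved to accuracy $(2\nu M)^{-O(1)}$, for example by bisection in the variable $\zeta(w')$. This is because the sweep is a contraction and $r(w)=p-\gamma w+T(w)$ is $O(1/\gamma)$-Lipschitz in $p$. When $\nu=O(n)$, an iteration therefore costs $O(n^3+n^{11/4}\log^2(2nM))$ arithmetic operations besides the evaluations. For polynomially bounded $M$, this is the order of one Newton step computed by Gaussian elimination.

## 4. Short-Step Algorithm and the General Complexity Bound

We now assume case (ii) of Proposition 2.1. Because of (3), the usual short-step analysis (Refs. 9 and 10) applies with no dependence on $M$. We use the modified Newton step that appears in Ref. 10.

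**Algorithm 4.1.**

*Step 0.* Set $x:=x^0$, $\xi:=\xi^0$ and $\alpha:=1/(16(1+\tau)\sqrt\nu)$.

*Step 1.* If $x^TF(x)/n\le\varepsilon$, stop.

*Step 2.* Solve $(I+A)h=e-v$.

*Step 3.* Set $x:=x+Xh$ and $\xi:=\xi/(1+\alpha)$, and go to Step 1.

**Lemma 4.1.** Algorithm 4.1 is well defined, and every iterate satisfies $x>0$ and $\|e-v\|_\omega\le1/(4(1+\tau))$.

**Proof.** The assertion holds initially. Suppose it holds at the current point, and put $\delta=\|e-v\|_\omega$. Any solution in Step 2 satisfies $h_i(Ah)_i\le(1-v_i)^2/4$. As in Lemma 3.2 of Ref. 1, Condition 2.1 gives
$$-\tau\delta^2/4\le\langle h,Ah\rangle\le\delta^2/4,\qquad \|h\|_\omega^2\le\delta^2-2\langle h,Ah\rangle\le(1+\tau)\delta^2 .$$
The same estimate with zero right-hand side shows that $I+A$ is nonsingular. We also obtain $\|h\|_\infty\le1/4$, so the new point is positive.

Put $\rho=\Omega^{-1}XR_x(Xh)/\xi$. By (3),
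$$\|\rho\|_\omega\le\|\Omega\rho\|_1\le2|\langle h,Ah\rangle|\le(1+\tau)\delta^2/2 .$$
Before $\xi$ is changed, the new scaled products are $v_i^+=(1+h_i)(1-h_i+\rho_i)$. Hence
$$\|e-v^+\|_\omega\le\|h\|_\omega^2+2\|\rho\|_\omega\le2(1+\tau)\delta^2\le\frac1{8(1+\tau)}.$$
Finally,
$$\|e-(1+\alpha)v^+\|_\omega\le\frac{1+\alpha}{8(1+\tau)}+\alpha\sqrt\nu\le\frac1{4(1+\tau)}.\qquad\square$$

We can now state the main result.

**Theorem 4.1.** Assume Conditions 2.1 and 2.2, and let $(u^0,x^0)\in\mathcal N_\infty^-(\beta)$. Apply Algorithm 3.1 if $S(x^0)$ is positive semidefinite, and Algorithm 4.1 otherwise. All iterates are strictly feasible, and a point with $x^Tu/n\le\varepsilon$ is reached in
$$O\Big[\Big((nM/\beta)^{2/3}+(1+\tau)\sqrt{n/\beta}\Big)\log(\mu^0/\varepsilon)\Big]$$
iterations, with an absolute implied constant. Each iteration uses one Jacobian, one factorization and $O(\log(2nM/\beta))$ values of $F$. In particular, the result holds under the hypotheses of Theorem 3.1 of Ref. 1.

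**Proof.** The test at $x^0$ identifies which case of Proposition 2.1 holds. In case (i), apply Theorem 3.1 and Lemmas 3.2 and 3.3. In case (ii), Lemma 4.1 gives $3/4\le v_i\le5/4$. The iterates are thus strictly feasible, with $x^Tu\le5\xi\nu/4$, and $O[\alpha^{-1}\log(\mu^0/\varepsilon)]$ iterations suffice. In both cases $\nu\le n/\beta$. □

## 5. Lower Complexity Bound

A *query* at $x$ returns the restriction of $F$ to an arbitrarily small neighborhood of $x$, and hence all derivatives at $x$. We place no limit on the computation between queries.

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $n\ge C$ and $M\ge C\log n$, and consider a deterministic algorithm that makes fewer than
$$c\min\{n,\ (nM)^{2/3}/\log n\} \tag{12}$$
queries. Then there is a monotone $C^\infty$ mapping $F$ satisfying Condition 2.2, with $(F(e),e)\in\mathcal N_\infty^-(1/2)$, for which the algorithm fails to return a point with
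$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)/n\le n^{-2}.$$

**Proof.** Let $k$ be the quantity (12), rounded up. We take $c$ small and then $C$ large, so that in particular $k\le n/8$. Counting the output as the last query, we may assume that there are exactly $k$ queries. Put
$$m=\lceil10\ln n\rceil,\qquad H=(8(k+1)\ln4n)^{-1/2},\qquad \delta=H/(5k)\ge n^{-2}.$$

*The mappings.* Choose a smooth function $s:R\to[0,1]$ with $s=0$ on $(-\infty,1]$, $s=1$ on $[2,\infty)$ and $|s'|\le2$. Define $\chi$ by $\chi''=s^m$ and $\chi=0$ on $(-\infty,1]$. Then
$$\chi(t)\ge t-5/2,\qquad|\chi'''|\le2m,\qquad|\chi'''|\le16m(\chi''+8^{-m}). \tag{13}$$
The last inequality follows by distinguishing $s\ge1/8$ from $s<1/8$.

Let $a_0,\dots,a_k$ be orthogonal to each other and to $e$, with $\|a_j\|_\infty\le1$ and $\|a_j\|^2\ge n/2$. They will be chosen below. Define
$$y_j(x)=a_j^Tx/\|a_j\|^2,\qquad b_j^Tx=(y_{j-1}(x)-y_j(x))/\delta,\qquad g_l(x)=1+x_l^2+\|x\|^2/n,$$
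$$W(x)=\delta\sum_{j=1}^k\chi(b_j^Tx),\qquad\Phi(x)=4^{-m}\sum_{l=1}^ng_l(x)^m .$$
Let $F=\nabla f$, where $f$ is the smooth convex function
$$f(x)=(e^Tx-n/2)^2/n-y_0(x)+W(x)+\Phi(x).$$
Since $W$ vanishes near $e$, we have $\|F(e)-e\|_\infty\le2/n+4m(3/4)^m$. Thus $(F(e),e)\in\mathcal N_\infty^-(1/2)$.

*Verification of Condition 2.2.* Fix $x>0$, a direction $d$ and an index $i$, and put $p=x_ie_i$. We must show that $|D^3f[p,d,d]|\le2M\,D^2f[d,d]$.

For $g=g_l$ we have $0\le Dg[p]=D^2g[p,p]\le2g$. By the Cauchy–Schwarz inequality,
$$2|Dg[d]\,D^2g[p,d]|\le Dg[d]^2+2g\,D^2g[d,d].$$
Differentiating
$$D^2(g^m)[d,d]=mg^{m-1}D^2g[d,d]+m(m-1)g^{m-2}Dg[d]^2$$
in the direction $p$ therefore gives the first of the bounds
$$|D^3\Phi[p,d,d]|\le4m\,D^2\Phi[d,d],\qquad D^2\Phi[d,d]\ge\frac{2m}n4^{-m}g_i^{m-1}\|d\|^2. \tag{14}$$
The second follows from $D^2g_i[d,d]\ge2\|d\|^2/n$.

Next, $\|b_j\|_\infty\le4/(n\delta)$ and $\delta\sum_j\|b_j\|^2\le4k/(n\delta)\le n^2$. If $x_i\le4$, then (13) and (14) give
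$$|D^3W[p,d,d]|\le\frac{256m}{n\delta}\big(D^2W[d,d]+8^{-m}n^2\|d\|^2\big)\le\frac{256m}{n\delta}D^2f[d,d].$$
If $x_i>4$, then $4^{-m}g_i^{m-1}\ge4^{m-3}x_i$, and
$$|D^3W[p,d,d]|\le8mn^3x_i\|d\|^2\le D^2\Phi[d,d].$$
It thus suffices to have $4m+1+256m/(n\delta)\le2M$. The left side is $O(\log n+(k\log n)^{3/2}/n)$, so this holds by the choice of $c$ and $C$.

*Choice of the vectors.* Any subspace of dimension at least $n/2$ contains a vector $a$ with $\|a\|_\infty\le1$ and $\|a\|^2\ge n/2$. Indeed, a vertex of its intersection with $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$.

Choose such a vector $a_0$ orthogonal to $e$. When the $t$th query $x^t$ is made, choose such a vector $a_t$ orthogonal to
$$e,\ a_0,\dots,a_{t-1},\ x^1,\dots,x^t .$$
This imposes at most $2k+1\le n/2$ constraints. We then have $y_j(x^t)=0$ for all $j\ge t$, so the terms of $W$ with $j>t$ vanish near $x^t$. The query can therefore be answered from $a_0,\dots,a_t$, consistently with all later choices.

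The sign of each $a_t$ is still free. If these signs are chosen independently and uniformly, each coordinate of $\sum_ta_t$ is a martingale with increments bounded by 1. By Azuma's inequality and a union bound, some sequence of signs gives
$$\Big\|\sum_{t=0}^ka_t\Big\|_\infty\le\sqrt{2(k+1)\ln4n}=\frac1{2H}.$$
Fix such a sequence.

*The final gap.* The point $\hat x=e/2+H\sum_ta_t$ lies in $[0,1]^n$ and satisfies $y_j(\hat x)=H$ for all $j$. Hence
$$f(\hat x)\le-H+n(3/4)^m\le-3H/4 .$$
The output $x$ satisfies $y_k(x)=0$, so $y_0(x)=\delta\sum_jb_j^Tx$. By (13),
$$f(x)\ge\delta\sum_j\big[\chi(b_j^Tx)-b_j^Tx\big]\ge-5k\delta/2=-H/2 .$$
If $F(x)\ge0$, convexity gives
$$x^TF(x)\ge(x-\hat x)^TF(x)\ge f(x)-f(\hat x)\ge H/4>1/n .$$
The output therefore fails the requirement. □

**Remark 5.1.** Algorithm 3.1 solves these problems to accuracy $n^{-2}$ with $O[(nM)^{2/3}\log n\log(nM)]$ queries. For $C\log n\le M\le\sqrt n$, this is within a factor $O(\log^3n)$ of (12). In particular, under Condition 2.2 no deterministic method has a query bound of the form $\sqrt n\,M^{O(1)}\log(\mu^0/\varepsilon)$, even when $\tau=0$.
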